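# Fused Adaptive Lasso for Quantile Surfaces on a Planar Grid: Oracle Properties Under Dependence and the Threshold for Exact Selection

Claude

*Autonomous unpublished manuscript*

The spatial fused adaptive Lasso of Sun, Wang, and Fuentes (2016) penalizes the difference between each quantile and the average of its neighbors. This article proves its oracle properties on a square grid of $n$ sites with four nearest neighbors, for weakly dependent errors and without eigenvalue conditions on the design. The $p_0$ nonzero differences are assumed to be at most $n$ in size and to lie at distance at least $D\ge n^\gamma$ from one another and from the boundary, with $p_0(\log n)^3=o(D^2)$. With a polynomial-time initial estimator that uses $D$, selection is exact and the error is of order $\sqrt{p_0}/D$ once the smallest difference satisfies $\theta_{\min}^2\log D\to\infty$ and $\theta_{\min}^2\log D\ge(1+\varepsilon)2\pi\sigma^2\log p_0$, where $\sigma^2$ is an explicit noise level. Asymptotic normality holds under further conditions on $p_0$ and the errors. For independent errors, the rate and both signal conditions, including the constant $2\pi$, are optimal in the worst case. The usual Lasso initial estimator is also justified, for boundedly many widely separated differences that are large relative to the errors.

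KEY WORDS: Dependent errors; Exact selection; Fused adaptive Lasso; Oracle property; Spatial quantiles.

## 1. INTRODUCTION

For a random field $\{Y_x\}$ and a level $\tau\in(0,1)$, the quantile surface $q^*$ assigns to each site $x$ the $\tau$th quantile of $Y_x$. When the field is observed only once, estimation must pool nearby sites. Sun, Wang, and Fuentes (2016), hereafter SWF, did this with a fused adaptive Lasso (FAL), whose parameter $\theta_x$ is the quantile at $x$ minus the average of the neighboring quantiles. We call a site with $\theta_x\neq0$ a *source*.

Theorem 1 of SWF asserts selection consistency, the rate $\sqrt{p_0/n}$, and asymptotic normality. It assumes independent errors, and the authors leave dependence as an open problem. It also calls for an initial estimator with error of order $\sqrt{p_0\log n/n}$, and it builds on the regression theory of Belloni and Chernozhukov (2011) and Zheng, Gallagher, and Kulasekera (2013). Its full conditions are in a supplement that we have not seen.

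That regression theory rests on restricted eigenvalues, which degenerate here. A surface equal to one at a single site and zero elsewhere has mean square $1/n$, yet its parameter vector has five nonzero entries and norm at least one.

In this article, we analyze the four-neighbor FAL directly, for sources separated by a distance $D\ge n^\gamma$. The key fact is that moving a source of size $\theta$ to an adjacent site changes the surrounding surface by about $(4/\pi)\theta^2\log D$ in squared norm. This quantity diverges, so exact selection is possible even for some signals that tend to zero. The results go beyond the theorem of SWF in four ways.

1. The errors may be dependent, and no eigenvalue condition is imposed on the design. The number of sources may grow as long as $p_0(\log n)^3=o(D^2)$, or $p_0^3(\log n)^5=o(D^2)$ for normality.
2. The initial estimator may converge far more slowly. We show that this is needed to cover the Lasso initial estimator.
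3. With a new initial estimator, selection is exact whenever $\theta_{\min}^2\log D$ diverges and exceeds $(1+\varepsilon)2\pi\sigma^2\log p_0$.
4. For independent errors and $3\le p_0\le n/(100D^2)$, no method improves this threshold or the rate $\sqrt{p_0}/D$ in the worst case.

Section 2 reviews related work, defines the estimators, and states the results. Section 3 discusses their scope. The assumptions are in Appendix A and the proofs are in Appendix B.

## 2. METHODOLOGY

### 2.1 Background

Oracle properties were formulated by Fan and Li (2001), and adaptive weights are due to Zou (2006). For quantile loss with a first-difference penalty, Madrid Padilla and Chatterjee (2022) obtained risk bounds, Zhang and Chatterjee (2023) obtained elementwise bounds, and Chatterjee and Ghoshal (2026) gave pointwise formulas on graphs. Ciuperca and Maciak (2019) studied change-point estimation with an adaptive fused quantile penalty. Sharpnack, Rinaldo, and Singh (2012) studied selection with edge penalties under squared loss.

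The spatial FAL penalty is instead a weighted $L_1$ norm of the graph Laplacian. The closest work is therefore graph trend filtering (Wang et al. 2016; Sadhanala et al. 2021), whose results on grids bound the mean squared error. We know of no earlier threshold for exact selection in this model. Duval and Peyré (2017) showed that the Lasso on a fine grid tends to split a spike between adjacent sites, which is the main obstacle here.

Several ideas below are borrowed. Logarithmically divergent information is the "almost smooth" case of Ibragimov and Has'minskii (1981); see Chernoyarov and Kutoyants (2018) for an instance in source localization. Our treatment of the Lasso uses certificates as in Candès and Fernandez-Granda (2013) and a projection as in Dalalyan, Hebiri, and Lederer (2017). The normality proof follows the pattern of He and Shao (2000). The lower bound adapts the coordinatewise testing argument used for variable selection by Butucea et al. (2018).

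### 2.2 Spatial Fused Adaptive Lasso

Let $\mathcal S=\{1,\dots,N\}^2$ and $n=N^2$. We observe
$$Y_x=q^*_x+e_x,\qquad x\in\mathcal S,$$
where $e_x$ has distribution function $F_x$ with $F_x(0)=\tau$ and density $f_x$ near zero. Write $y\sim x$ for the $n_x\le4$ nearest neighbors of $x$, and put
$$(Hq)_x=q_x-\frac1{n_x}\sum_{y\sim x}q_y,\qquad \theta^*=Hq^*.$$
Since $H$ annihilates constants, we optimize over $q$. With $\rho_\tau(u)=u\{\tau-I(u<0)\}$, the FAL estimator $\hat q$ is any minimizer of
$$\sum_x\rho_\tau(Y_x-q_x)+\lambda\sum_x\omega_x|(Hq)_x|,\qquad \omega_x=\min(|\tilde\theta_x|^{-1},\sqrt n),\tag{1}$$
and $\hat\theta=H\hat q$. The criterion and the weights are those of SWF, and $\tilde\theta$ is an initial estimator.

Let $\mathcal A=\{x:\theta^*_x\ne0\}$, $p_0=|\mathcal A|$, and $\theta_{\min}=\min_{a\in\mathcal A}|\theta^*_a|$. Let $d_x$ be the Euclidean distance from $x$ to $\mathcal A$. The oracle space $W=\{u:Hu=0\text{ off }\mathcal A\}$ has dimension $p_0$. Define
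$$\psi_x=\tau-I(e_x<0),\qquad \sigma^2=\kappa\,\tau(1-\tau)/f_0^2 .$$
Here $f_0$ is the lower bound on $f_x(0)$ in Assumption A2, and $\kappa$ is the dependence constant in A3, equal to one under independence.

### 2.3 Initial Estimators

All that we require of $\tilde\theta$ is that, for some deterministic $B_n\ge1$,
$$\Pr\Big\{\max_x|\tilde\theta_x-\theta^*_x|\le\theta_{\min}/3,\ \ \max_x d_x|\tilde\theta_x|\le B_n\Big\}\to1.\tag{2}$$
An estimator with the rate demanded by SWF satisfies (2) if $\theta_{\min}\gg\sqrt{p_0\log n/n}$ and $B_n\gg\sqrt{p_0\log n}$.

The *Lasso initial estimator* is $H\tilde q$, where $\tilde q$ minimizes (1) with $\omega_x\equiv1$ and tuning parameter $\lambda_0$.

The *scan initial estimator* is built from local regressions. On $\mathbb Z^2$, let $H$ be the same operator with four neighbors everywhere. There is a function $\Gamma$, minus the potential kernel of simple random walk plus a constant, such that
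$$H\Gamma=1_0,\qquad \Gamma(x)=-(2/\pi)\log|x|+O(|x|^{-2})\quad(x\ne0),\tag{3}$$
where $1_z$ is the indicator of the site $z$ (Lawler and Limic 2010, Theorem 4.4.4). Put $\Gamma_z=\Gamma(\cdot-z)$, and let $\mathbb B(z,r)$ be the lattice disc with center $z$ and radius $r$. Let $\mathcal H_k$ be the space of polynomials $P$ of degree at most $k$ with $HP=0$.

Fix $\varepsilon\in(0,1]$, and set $R=D^{1-\varepsilon/8}$ and $k=\lceil48/(\gamma\varepsilon)\rceil$. *Fitting $z$ on $U$* means minimizing $\sum_{x\in U}\rho_\tau\{Y_x-\beta\Gamma_z(x)-P(x)\}$ over $\beta\in\mathbb R$ and $P\in\mathcal H_k$.

1. *Screening.* Fit each $z$ at distance at least $D/2$ from the boundary on $\mathbb B(z,\sqrt R)$, and call the fitted coefficient $\check\theta_z$. Set $\check\theta_z=0$ at other sites. Flag $z$ if $|\check\theta_z|>1/\log n$. Keep a maximal set of flagged sites with mutual distances above $D/2$.
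2. *Locating.* Replace each kept site by a nearest point $z_0$ of $\lfloor R/10\rfloor\mathbb Z^2$. Among $z\in\mathbb B(z_0,R/4)$, select one whose fit on $\mathbb B(z_0,R)$ has the smallest loss.

Set $\tilde\theta_z=\check\theta_z$ at the selected sites and $\tilde\theta_z=0$ elsewhere.

### 2.4 Asymptotic Properties

Let $X$ be an $n\times p_0$ matrix whose columns span $W$, and define
$$\Sigma_1=n^{-1}X^{\mathrm T}\mathrm{diag}\{f_x(0)\}X,\qquad \Sigma_\psi=n^{-1}X^{\mathrm T}\mathrm{cov}(\psi)X.$$
All limits are as $n\to\infty$, and $\|\cdot\|$ is the Euclidean norm.

**Theorem 1.** Suppose that A1–A3 and (2) hold, that $p_0(\log n)^3=o(D^2)$, and that
$$\lambda/(B_n\sqrt{p_0}\log n)\to\infty,\qquad \lambda=O(\theta_{\min}D).$$
Then the FAL estimator has the following properties.

1. Consistency in selection: $\Pr\{\mathrm{sign}(\hat\theta)=\mathrm{sign}(\theta^*)\}\to1$.
2. Estimation consistency: $\|\hat\theta-\theta^*\|=O_p(\sqrt{p_0}/D)$ and $\|\hat q-q^*\|=O_p(\sqrt{p_0})$.
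3. Asymptotic normality: if also A4 holds, $p_0^3(\log n)^5=o(D^2)$, and $\lambda\sqrt{p_0}=o(\theta_{\min}D)$, then for any deterministic vectors $g$ with $X^{\mathrm T}g\ne0$,
$$\frac{\sqrt n\,g^{\mathrm T}(\hat q-q^*)}{(g^{\mathrm T}X\Sigma_1^{-1}\Sigma_\psi\Sigma_1^{-1}X^{\mathrm T}g)^{1/2}}\xrightarrow{d}N(0,1).$$

Taking $g$ in the range of $H^{\mathrm T}$ gives linear combinations of $\hat\theta$, and $g=1_x$ gives the quantile at one site. Under independence the variance has the sandwich form of SWF. The next result verifies (2).

**Theorem 2.** Suppose that A1–A3 hold.

(a) If
$$\theta_{\min}^2\log D\to\infty\quad\text{and}\quad\theta_{\min}^2\log D\ge(1+\varepsilon)\,2\pi\sigma^2\log p_0,\tag{4}$$
then the scan initial estimator has support $\mathcal A$ with probability tending to one, and it satisfies (2) with $B_n=1$.

(b) Suppose that $p_0$ is bounded, $\sqrt n=O(D)$, and $\Pr(\max_x|e_x|\le b_n)\to1$ with $1\le b_n\le n^{1/4}$. Let $\lambda_0=\sqrt n(\log n)^2$ and $B_n=b_n(\log n)^8$. The Lasso initial estimator satisfies
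$$\Pr\Big\{\sum_x(1+d_x)|\tilde\theta_x-\theta_x^*|\le B_n\Big\}\to1,$$
so (2) holds if $\theta_{\min}\ge3B_n$. However, for some $c>0$, $\|\tilde\theta-\theta^*\|\ge\min(\theta_{\min},c/B_n)$ with probability bounded away from zero.

Thus, at this tuning and for signals bounded away from zero, the Lasso misses the rate required by SWF by a power of $n$. Substituting Theorem 2 into Theorem 1 gives explicit procedures.

**Corollary 1.** Suppose that A1–A3 hold.

- With the scan initial estimator and (4), properties 1 and 2 hold for $\lambda=D/\sqrt{\log n}$ whenever $p_0(\log n)^3=o(D^2)$.
- With the scan initial estimator, (4), and A4, all three properties hold for $\lambda=\sqrt D$ whenever $p_0^3(\log n)^5=o(D^2)$.
- With the Lasso initial estimator, the conditions of Theorem 2(b), $\theta_{\min}\ge3B_n$, and A4, all three properties hold for $\lambda=\sqrt n$.

For the converse, let $\mathcal Q(p,D,\vartheta)$ be the set of surfaces satisfying A1 with $p_0\le p$ and $\theta_{\min}\ge\vartheta$.

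**Theorem 3.** Let the errors be independent with density $f_0\exp[-f_0\rho_\tau(t)/\{\tau(1-\tau)\}]$, so that A2–A4 hold with $\kappa=1$. Suppose that $D\ge n^\gamma$, $3\le p\le n/(100D^2)$, and $0<\vartheta\le n/4$. For arbitrary estimators $\bar{\mathcal A}$ and $\bar\theta$, with suprema over $\mathcal Q(p,D,\vartheta)$, the following hold.

1. If $p\to\infty$ and $\vartheta^2\log D\le(1-\varepsilon)2\pi\sigma^2\log p$, then $\sup\Pr(\bar{\mathcal A}\ne\mathcal A)\to1$.
2. If $\vartheta^2\log D=O(1)$, then $\liminf\sup\Pr(\bar{\mathcal A}\ne\mathcal A)>0$.
3. For some $c>0$, $\liminf\sup\Pr(\|\bar\theta-\theta^*\|\ge c\sqrt p/D)>0$.

For example, let $p_0=n^\alpha$ and $D=n^\gamma$ with $0<\alpha<\min(2\gamma,1-2\gamma)$. Under independence, the worst-case threshold for exact selection is the constant $\theta_{\min}^2=2\pi\sigma^2\alpha/\gamma$, and the FAL attains it. Part 3 shows that the rate $\sqrt{p_0/n}$ is unattainable uniformly over this class when $D=o(\sqrt n)$.

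### 2.5 Computation

Criterion (1) is a linear program. The scan solves $O(n)$ quantile regressions with a fixed number of coefficients, so the whole procedure takes polynomial time. It uses $D$ but not $p_0$, $\theta_{\min}$, $f_0$, or $\kappa$. The degree $k$ is chosen for convenience in the proof, and we report no numerical experiments.

## 3. DISCUSSION

Exact selection at bounded signal strength relies on the geometry of the plane. For the temporal FAL, moving a jump by one time point alters a single quantile. With the errors of Theorem 3 and a bounded jump, the two laws have bounded Kullback–Leibler divergence, so no method selects consistently at both. The same holds on grids of dimension $d\ge3$, where the calculation in Lemma 2(b) bounds the squared effect of moving a unit source by $CN^{2-d}\sum_j|j|^{-2}=O(1)$.

Our results concern the four-neighbor grid with separated sources, and not the general linear model in which SWF phrase their theorem. We have not shown that the factor $\kappa$ in (4) is sharp under dependence, and we do not claim that the signal condition in Theorem 2(b) is optimal. The theory of tuning by BIC also remains open.

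## APPENDIX A: ASSUMPTIONS

The quantities $\tau,\gamma,f_0,C_0,\kappa,m$ do not depend on $n$.

**A1.** The set $\mathcal A$ is nonempty. Its points lie at distance at least $D$ from one another and from the boundary sites, where $D\ge n^\gamma$ is an integer and $\gamma>0$. Also $\max_x|\theta^*_x|\le n$.

**A2.** $F_x(0)=\tau$, and on $[-1/C_0,1/C_0]$ the function $F_x$ has a density with $0<f_0\le f_x(0)\le C_0$ and $|f_x(t)-f_x(0)|\le C_0|t|$.

**A3.** For some $\kappa\ge1$ and all nonnegative measurable $g_x$,
$$E\prod_xg_x(e_x)\le\prod_x\{Eg_x(e_x)^\kappa\}^{1/\kappa}.$$

**A4.** The smallest eigenvalue of $\mathrm{cov}(\psi)$ is bounded away from zero, and one of the following holds.

- (i) The errors are $m$-dependent: collections at sup-distance greater than $m$ are independent.
- (ii) Each $e_x$ is a nondecreasing function of $\xi_x$, where $\xi$ is a standardized Gaussian field whose correlation matrix $\Omega$ has norm at most $\kappa$.

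Independent errors satisfy A3 with $\kappa=1$. In case (i), A3 holds with $\kappa=(m+1)^2$, by Hölder's inequality over residue classes modulo $m+1$. In case (ii), A3 is Theorem 1(i) of Chen, Dafnis, and Paouris (2015). Case (ii) includes Gaussian fields with uniformly summable correlations, such as Matérn fields with fixed range. None of A1–A4 requires a moment of the errors.

## APPENDIX B: PROOFS

### B.1 Notation and Concentration

Throughout, $n$ is large, $L=\log n$, and $c,C$ are positive constants depending only on the fixed quantities. "Whp" means with probability tending to one.

Fix a smooth $\chi:\mathbb R^2\to[0,1]$ equal to one for $|x|\le1/2$ and zero for $|x|\ge3/4$. Put $\chi_{z,r}=\chi\{(\cdot-z)/r\}$. Then $\|H\chi_{z,r}\|_\infty\le C/r^2$ and $\|H\chi_{z,r}\|\le C/r$. If $\zeta$ has finite support, away from the boundary when we work on $\mathcal S$, then $\langle H\zeta,u\rangle=\langle\zeta,Hu\rangle$.

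Define
$$\mathcal L(\delta)=\sum_x\{\rho_\tau(e_x-\delta_x)-\rho_\tau(e_x)\},\qquad M=E\mathcal L,\qquad Z=\mathcal L-M.$$
The function $\mathcal L$ is convex, and $\mathcal L(\delta)\ge-\langle\psi,\delta\rangle$. By A2, $|F_x(t)-\tau|\le C|t|$ for all $t$. The $x$th term of $M$ is $\int_0^{\delta_x}\{F_x(t)-\tau\}dt$. It is at least $c\min(\delta_x^2,|\delta_x|)$, and it equals $f_x(0)\delta_x^2/2+O(|\delta_x|^3)$.

Assumption A3 gives $\log E\exp\sum h_x(e_x)\le\kappa^{-1}\sum\log E\exp\{\kappa h_x(e_x)\}$. Hence the inequalities of Hoeffding and Bernstein hold with their exponents divided by $\kappa$. In particular, $Z(\delta)-Z(\delta')$ is sub-Gaussian with scale $C\|\delta-\delta'\|$. Dudley's inequality (Vershynin 2018, Theorem 8.1.6) then gives, with probability at least $1-2e^{-u^2}$,
$$\sup_{\delta,\delta'\in T}|Z(\delta)-Z(\delta')|\le C\int_0^\infty\sqrt{\log\mathcal N(T,s)}\,ds+Cu\,\mathrm{diam}(T),\tag{5}$$
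where $\mathcal N$ is the Euclidean covering number. If $T$ lies in a $j$-dimensional subspace, the right side is at most $C(\sqrt j+u)\,\mathrm{diam}(T)$.

**Lemma 1.** Fix $j\geq1$ and $\varepsilon\in(0,1]$. There are $\eta>0$ and $C'$ with the following property. Let $\mathcal E$ be a subspace of dimension at most $j$, and let $t\ge1$. Suppose that $\sum\delta_x^2I(|\delta_x|>\eta)\le\eta^2t^2$ for all $\delta\in\mathcal E$ with $\|\delta\|=t$. Then
$$\Pr\{\mathcal L(\delta)\le\eta t^2\text{ for some }\delta\in\mathcal E\text{ with }\|\delta\|\ge t\}\le C'\exp\{-(1-\varepsilon/8)t^2/(8\sigma^2)\}.$$

*Proof.* By convexity it suffices to consider the sphere $\|\delta\|=t$. There $M(\delta)\ge(f_0/2-C\eta)t^2$, where $C$ does not depend on $\eta$ here or below.

Take an $\eta t$-net of the sphere with at most $(3/\eta)^j$ points. Split a net point as $\delta'+\delta''$, where $\delta''$ holds the entries exceeding $\eta$ in absolute value. Apply (5) with $u=t/\sigma$ near the net point, and Hoeffding's inequality to $Z(\delta'')$. Outside an event of probability $4e^{-t^2/\sigma^2}$, we get $Z(\delta)\ge Z(\delta')-C\eta t^2$ for all $\delta\in\mathcal E$ within $\eta t$ of the net point.

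The $x$th term of $\mathcal L(\delta')$ is bounded by $|\delta'_x|\le\eta$, and it equals $-\psi_x\delta'_x$ unless $|e_x|\le\eta$. The variances of these terms therefore sum to at most $\{\tau(1-\tau)+C\eta\}t^2$. Bernstein's inequality gives
$$\Pr\{Z(\delta')\le-(f_0/2-C\eta)t^2\}\le\exp\{-(1-C\eta)t^2/(8\sigma^2)\}.$$
Choose $\eta$ small and sum over the net. ∎

### B.2 Lattice Estimates

Let $\Delta=\mathrm{diag}(n_x)H$ be the graph Laplacian of $\mathcal S$, and let $\Delta^+$ be its pseudoinverse.

**Lemma 2.**

(a) For any $u$ on $\mathbb Z^2$ and $8\le r\le n$,
$$|u_x|\le CL\Big\{\sum_{y\in\mathbb B(x,r)}|(Hu)_y|+r^{-1}\|u1_{\mathbb B(x,r)}\|\Big\}.\tag{6}$$
Under A1, every $u\in W$ satisfies $\|Hu\|\le C\|u\|/D$ and $\|u\|_\infty\le CL\|u\|/D$.

(b) We have $\|\Delta^+\|\le n/4$ and $\|\Delta^+(1_x-1_y)\|\le C|x-y|\sqrt L$. If $\nu$ is supported in a disc of radius $r$ and has zero sum and zero first moments, then $\|\Delta^+\nu\|\le Cr\|\nu\|_1$.

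(c) Suppose that $Hh=0$ on $\mathbb B(z,r_1)$ and $|h|\le A$ there. If $r_1$ is large and $1\le r\le r_1/4$, then some $P\in\mathcal H_k$ satisfies $|h-P|\le CA(r/r_1)^{k+1}$ on $\mathbb B(z,r)$.

*Proof.* (a) By (3), $H(\chi_{x,r}\Gamma_x)=1_x+\nu$, where $\nu$ is supported in $\mathbb B(x,r)$ and $|\nu|\le CL/r^2$. Pairing with $u$ gives (6).

For $u\in W$ and $a\in\mathcal A$, we have $(Hu)_a=\langle H\chi_{a,D/2},u\rangle$. These test functions have disjoint supports, so $\|Hu\|\le C\|u\|/D$. Now extend $u$ by even reflection across the lines $x_i=1/2$ and $x_i=N+1/2$. The extension is harmonic off $\mathcal A$ and its mirror images. A disc of radius $D/4$ centered in $\mathcal S$ contains at most one such point and covers each site at most four times. Hence (6) gives the last bound.

(b) The orthonormal eigenvectors of $\Delta$ are
$$\phi_j(x)=c_j\prod_{i=1}^2\cos\{\pi j_i(x_i-1/2)/N\},\qquad j\in\{0,\dots,N-1\}^2,$$
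with $c_j\le2/N$. The eigenvalues are $4\sum_i\sin^2(\pi j_i/2N)\ge4|j|^2/N^2$, which gives the first bound. Since $|\phi_j(x)-\phi_j(y)|\le C|j||x-y|/N^2$, the second squared norm is at most $C|x-y|^2\sum_{j\ne0}|j|^{-2}$. For the third, Taylor's theorem gives
$$|\langle\nu,\phi_j\rangle|\le CN^{-1}\|\nu\|_1\min(1,|j|^2r^2/N^2).$$
Divide by the eigenvalue, square, and sum separately over $0<|j|\le N/r$ and $|j|>N/r$.

(c) First differences of a function harmonic on a disc are bounded, on the concentric disc of half the radius, by a constant times its supremum divided by the radius (Lawler and Limic 2010, Theorem 6.3.8). Differences of harmonic functions are harmonic. By iteration, the differences of $h$ of order $k+1$ are at most $A'=CAr_1^{-k-1}$ on $\mathbb B(z,r_1/2)$.

Let $P_0$ be the Newton polynomial of degree $k$ with the same forward differences as $h$ at $z$ up to order $k$. Summation along lattice paths gives $|h-P_0|(x)\le CA'(1+|x-z|)^{k+1}$. The polynomial $HP_0=H(P_0-h)$ is thus $O(A')$ on $z+\{0,\dots,k\}^2$, so its coefficients in $x-z$ are $O(A')$. Fix a linear right inverse of $H$ on the image of the polynomials of degree at most $k$, and subtract from $P_0$ its value at $HP_0$. The result lies in $\mathcal H_k$ and differs from $P_0$ by $O(A'r^k)$ on $\mathbb B(z,r)$. ∎

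The next lemma is where the constant $2\pi$ originates.

**Lemma 3.** Let $U=\mathbb B(z_0,r)$ with $n^{\gamma/4}\le r\le n$. Let $a\ne z$ lie in $\mathbb B(z_0,r/4)$, and put $\ell=|a-z|$. Let $\delta=(\alpha\Gamma_a+\beta\Gamma_z+P)1_U$ with $P\in\mathcal H_k$, and put $t=\|\delta\|$. The following hold uniformly.

(a) $|\alpha+\beta|\le Ct/r$ and $|\alpha|\ell\le Ct$.

(b) If $\ell\le\sqrt r$, then $t^2\ge\{1-o(1)\}(4/\pi)\alpha^2\ell^2\log(r/\ell)$.

(c) If $t\le L^2$, then $\sum\delta_x^2I(|\delta_x|>\eta)=o(t^2)$ for each fixed $\eta>0$.

*Proof.* For $\zeta$ supported in $\mathbb B(z_0,r-1)$,
$$|\alpha\zeta(a)+\beta\zeta(z)|=|\langle H\zeta,\delta\rangle|\le t\|H\zeta\|.\tag{7}$$
Let $w(x)=\langle x-z,a-z\rangle/\ell$. Taking $\zeta=\chi_{z_0,r}$ and $\zeta=w\chi_{z_0,r}$ proves (a).

For (b), put $T=\log(r/4\ell)$ and take $\zeta(x)=w(x)g(\log|x-z|)$. Choose $g$ smooth, equal to one below $\log2\ell$ and zero above $\log(r/2)$, with $|g'|\le1/(T-2)$. We may arrange that its first four derivatives are $O(1/T)$ and that $g''$ vanishes outside two unit intervals.

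Let $\varphi$ be the angle between $x-z$ and $a-z$. The continuous Laplacian of $\zeta$ is $(2g'+g'')\cos\varphi/|x-z|$. By Taylor's theorem,
$$(H\zeta)_x=-\frac{(2g'+g'')\cos\varphi}{4|x-z|}+O\{T^{-1}(1+|x-z|)^{-3}\}.$$
The sum of $\cos^2\varphi/|x-z|^2$ over $2\ell\le|x-z|\le r/2$ is $\pi T+O(1)$. Hence $\|H\zeta\|^2\le\pi/(4T)+O(T^{-2})$. Since $\zeta(a)=\ell$ and $\zeta(z)=0$, (7) gives (b).

For (c), put $h_x=1+\min(|x-a|,|x-z|)$. By (3), $|\Gamma_a-\Gamma_z|(x)\le C\min(\ell/h_x,L)$ on $U$. Write
$$\delta=\{\alpha(\Gamma_a-\Gamma_z)+(\alpha+\beta)\Gamma_z+P\}1_U.$$
Part (a) gives $\|P1_U\|\le CtL$. Equivalence of norms on polynomials of fixed degree then gives $\max_U|P|\le CtL/r$. Therefore
$$|\delta_x|\le C|\alpha|\min(\ell/h_x,L)+CtL/r,$$
and the last term is $o(1)$.

If $\ell>\sqrt r$, the first term is also $o(1)$ by (a). Otherwise it is at most $Ct/(\sqrt L\,h_x)$ by (b). An entry exceeding $\eta$ then has $h_x\le L^2$ and is at most twice this bound. The squares of such entries sum to at most $Ct^2(\log L)/L$. ∎

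### B.3 Proof of Theorem 1

Work on the event in (2). Let $Q(\delta)$ be criterion (1) at $q^*+\delta$ minus its value at $q^*$. Let $a(x)$ be a source nearest to $x$.

The conditions on $\lambda$ imply $\theta_{\min}D\gg\sqrt{p_0}L$. So $\omega_a\le3/(2\theta_{\min})$ for $a\in\mathcal A$. For $x\notin\mathcal A$, we have both $\omega_x\ge3/\theta_{\min}$ and $\omega_x\ge d_x/(2B_n)$. It follows that
$$\omega_x-\omega_{a(x)}\ge d_x/(4B_n),\qquad x\notin\mathcal A.\tag{8}$$

*Step 1: minimizers over $W$.* By Lemma 2(a), the penalty is $C\Lambda$-Lipschitz on $W$, where $\Lambda=\lambda\sqrt{p_0}/(\theta_{\min}D)=O(\sqrt{p_0})$. Put $t_1=\sqrt{p_0L}$. If $\delta\in W$ and $\|\delta\|\le t_1$, then
$$\|\delta\|_\infty\le\beta_n:=C\sqrt{p_0}L^{3/2}/D\to0.$$
Let $t=K\sqrt{p_0}$ with $K\le\sqrt L$. By (5), outside an event of probability $2e^{-K}$,
$$Q(\delta)\ge f_0t^2/3-Ct(\sqrt{p_0}+\sqrt K)\qquad\text{for all }\delta\in W\text{ with }\|\delta\|=t.$$
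This is positive once $K$ exceeds a constant. By convexity, all minimizers of $Q$ over $W$ have norm $O_p(\sqrt{p_0})$, and whp they have norm less than $t_1$.

*Step 2: scores.* Call $s$ a *score at $\delta$* if $-s$ is a subgradient of $\mathcal L$ at $\delta$, that is,
$$\tau-I(e_x\le\delta_x)\le s_x\le\tau-I(e_x<\delta_x)\quad\text{for all }x.$$
Fix a unit vector $u$. With probability at least $1-Cn^{-2}$, all scores at all $\delta\in W$ with $\|\delta\|\le t_1$ satisfy
$$\Big|\sum_xu_x\{s_x-\psi_x+F_x(\delta_x)-\tau\}\Big|\le C\min\big(\sqrt{p_0L},\ \sqrt{\beta_np_0L}+\|u\|_\infty p_0L\big).\tag{9}$$

To prove this, take a $1/n$-net of this ball with at most $e^{Cp_0L}$ points. If $\delta'$ is a net point within $1/n$ of $\delta$, then $u_xs_x$ lies between the two values $u_x[\tau-I\{e_x<\delta'_x\pm2\,\mathrm{sign}(u_x)/n\}]$. Passing to either bracket changes the centering by $O(\|u\|_1/n)=O(n^{-1/2})$. After subtracting $u_x\psi_x$, each bracket is bounded by $|u_x|$ and has variance at most $C\beta_nu_x^2$. Hoeffding's and Bernstein's inequalities and a union bound give (9).

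*Step 3: selection and rate.* For $x\notin\mathcal A$, put $u^x=\Delta^+(1_x-1_{a(x)})$. By Lemma 2(b), $\|u^x\|\le Cd_x\sqrt L$. Every $\delta$ decomposes as
$$\delta=\delta^0+\sum_{x\notin\mathcal A}\mu_xu^x,\qquad\mu=\Delta\delta,\quad\delta^0\in W.\tag{10}$$
Apply (9), and Hoeffding's inequality for $\langle\psi,u\rangle$, to each $u=u^x/\|u^x\|$. Whp, $|\langle s,u^x\rangle|\le Cd_x\sqrt{p_0}L$ for all $x\notin\mathcal A$ and all scores at all $\delta^0\in W$ with $\|\delta^0\|\le t_1$.

Next, $|(H\delta)_x|\ge|\mu_x|/4$ off $\mathcal A$, and $(H\delta-H\delta^0)_a=-\sum_{x\notin\mathcal A:\,a(x)=a}\mu_x/4$ for $a\in\mathcal A$. Convexity of $\mathcal L$ and (8) therefore give
$$Q(\delta)-Q(\delta^0)\ge\sum_{x\notin\mathcal A}|\mu_x|d_x\Big(\frac\lambda{16B_n}-C\sqrt{p_0}L\Big)\qquad\text{whenever }\|\delta^0\|\le t_1.$$
The right side is positive unless $\delta\in W$.

Thus a minimizer over $W$ is a local, and hence global, minimizer of $Q$. On the segment joining it to any other global minimizer, the points close to it are minimizers with $\|\delta^0\|<t_1$. They lie in $W$, so the whole segment does. Hence whp every global minimizer $\hat\delta=\hat q-q^*$ belongs to $W$.

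Step 1 and Lemma 2(a) now give property 2. Property 1 follows because $\sqrt{p_0}/D=o(\theta_{\min})$.

*Step 4: normality.* Let $u=n^{-1}X\Sigma_1^{-1}X^{\mathrm T}g$, and scale $g$ so that $\|u\|=1$. Then $g^{\mathrm T}\delta=\sum f_x(0)u_x\delta_x$ on $W$, and $\|u\|_\infty\le CL/D$.

By optimality on $W$, some score $s$ at $\hat\delta$ satisfies $|\langle s,u\rangle|\le C\Lambda$, and now $\Lambda\to0$. By A2,
$$\Big|\sum_xu_x\{F_x(\hat\delta_x)-\tau\}-g^{\mathrm T}\hat\delta\Big|\le C\|u\|_\infty t_1^2\le Cp_0L^2/D\to0.$$
The right side of (9) also tends to zero, because $p_0^3L^5=o(D^2)$. Therefore $g^{\mathrm T}\hat\delta=\langle\psi,u\rangle+o_p(1)$. The variance of $\langle\psi,u\rangle$ is $n^{-1}g^{\mathrm T}X\Sigma_1^{-1}\Sigma_\psi\Sigma_1^{-1}X^{\mathrm T}g$, and it is bounded below by A4. It remains to show that $\langle\psi,u\rangle$ is asymptotically normal.

In case (i) of A4, the Berry–Esseen theorem for $m$-dependent fields (Chen and Shao 2004, Theorem 2.6) bounds the Kolmogorov distance to normality by $C\sum|u_x|^3\le C\|u\|_\infty\to0$.

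In case (ii), almost surely $\psi_x$ is the same function of $\xi_x$ for every $x$. Write its Hermite expansion as $\sum_{j\ge1}c_j\mathrm{He}_j(\xi_x)$. The entrywise powers $\Omega_j$ of $\Omega$ have norm at most $\kappa$. So the $j$th chaos component of $\langle\psi,u\rangle$ has variance at most $\kappa c_j^2j!$, which is summable in $j$.

With $G=\mathrm{diag}(u)$, the $i$th contraction of its kernel, for $1\le i<j$, has squared norm
$$c_j^4\,\mathrm{tr}\{(G\Omega_iG\Omega_{j-i})^2\}\le c_j^4\kappa^4\sum_xu_x^4\to0,$$
by Hölder's inequality for Schatten norms. Convergent component variances, uniformly small tails, and vanishing contractions imply a normal limit (Nourdin and Peccati 2012, Theorem 6.3.1). Applying this along subsequences on which the component variances converge completes the proof. ∎

### B.4 Proof of Theorem 2

**Part (a).** By A1 and Lemma 2(b), $q^*$ differs from its average by at most $n^3$. Consider two kinds of windows $U$.

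- $U=\mathbb B(z,\sqrt R)$, where $z$ is screened and either $z\in\mathcal A$ or $d_z\ge R/20$. Then $q^*-\theta^*_z\Gamma_z$ is harmonic on $\mathbb B(z,R/40)$.
- $U=\mathbb B(z_0,R)$, where $|z_0-a|\le R/4$ for a source $a$. Then $q^*-\theta^*_a\Gamma_a$ is harmonic on $\mathbb B(z_0,D/2)$.

By Lemma 2(c) and the choice of $k$, this harmonic function equals some $P^*\in\mathcal H_k$ on $U$, up to an error of $L_1$ norm at most $1/(2n)$. Call $\theta_z^*\Gamma_z+P^*$, or $\theta_a^*\Gamma_a+P^*$, the *reference fit*. If a fit has no larger loss on $U$ than the reference fit, then their difference $\delta$, extended by zero outside $U$, satisfies
$$\mathcal L(\delta)\le1/n.\tag{11}$$
By Lemma 3(c), Lemma 1 applies to these differences for $1\le t\le L^2$. At $t_0=8\sigma\sqrt L$, its bound is at most $Cn^{-4}$.

*Screening.* Whp, $\|\delta\|<t_0$ for the fit on every window of the first kind. Lemma 3(a), with $\alpha=0$, gives $|\check\theta_z-\theta_z^*|\le Ct_0/\sqrt R=o(1/L)$. By (4), $\theta_{\min}\sqrt L\to\infty$. So every source is flagged, every flagged site is within $R/20$ of a source, and $|\check\theta_a-\theta^*_a|\le\theta_{\min}/3$ for $a\in\mathcal A$.

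Exactly one site is therefore kept near each source $a$, and its rounded version $z_0$ lies within $R/4$ of $a$. For each $a$ there are at most $C$ possible values of $z_0$, and we take a union bound over them.

*Locating.* Suppose that $z\ne a$ is selected. Then (11) holds for some $\delta$ of the form in Lemma 3, with $r=R$ and $\alpha=-\theta_a^*$.

If $\ell=|z-a|>L$, Lemma 3(a) gives $\|\delta\|\ge c\theta_{\min}L\ge t_0$. The total probability of these events is $O(n^{-2})$.

For $\ell\le L$, put
$$m_n=\min\{\theta_{\min}^2\log D/(2\pi\sigma^2),\ 2L\}.$$
By (4), $m_n\to\infty$ and $\log p_0\le m_n/(1+\varepsilon)\le(1-\varepsilon/2)m_n$. Since $\log R=(1-\varepsilon/8)\log D$, Lemma 3(b) gives
$$\|\delta\|^2\ge t^2:=8\sigma^2(1-\varepsilon/4)\ell^2m_n,$$
and $1\le t\le L^2$. By Lemma 1, this event has probability at most $C\exp\{-(1-3\varepsilon/8)\ell^2m_n\}$. Summing over $z$, $z_0$, and $a$ gives
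$$Cp_0\exp\{-(1-3\varepsilon/8)m_n\}\le C\exp(-\varepsilon m_n/8)\to0.$$
Thus whp the selected set is $\mathcal A$, and (2) holds with $B_n=1$.

**Part (b).** For any $\delta$, write
$$h=H\delta,\qquad \Phi=\|\theta^*+h\|_1-\|\theta^*\|_1,\qquad S=\sum_xd_x|h_x|,\qquad Q_0=\mathcal L(\delta)+\lambda_0\Phi.$$

*Step 1: a weighted bound.* For dyadic $r\in[1,D/2]$, let $\zeta_r=\sum_{a\in\mathcal A}\mathrm{sign}(\theta_a^*)\chi_{a,r}$. Comparing term by term gives
$$\Phi\ge\langle H\zeta_r,\delta\rangle+\sum_{x:\,d_x\ge r}|h_x|.\tag{12}$$
Multiply by $r$ and sum over $r$. Since $\|H\zeta_r\|\le C/r$ and $d_x\le CD$, we obtain
$$S\le C\sqrt n\max(\Phi,0)+CL\|\delta\|.$$

Let $\Pi$ be the orthogonal projection onto $W$. By (10), $\delta=\Pi\delta+\sum_{x\notin\mathcal A}\mu_x(I-\Pi)u^x$. Apply Hoeffding's inequality to an orthonormal basis of $W$ and to each $(I-\Pi)u^x$. Whp, $\langle\psi,\delta\rangle\le CL(\|\delta\|+S)$ for all $\delta$.

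If $Q_0\le0$, then $\lambda_0\Phi\le\langle\psi,\delta\rangle$. Since $\lambda_0=\sqrt nL^2$, we conclude that whp
$$Q_0(\delta)\le0\quad\Longrightarrow\quad S\le CL\|\delta\|.\tag{13}$$

*Step 2: entropy.* Let $T=\{\delta:\|\delta\|\le t,\ S\le CLt\}$. We claim that
$$\log\mathcal N(T,st)\le CL^3/s,\qquad0<s\le1.\tag{14}$$
For $s<n^{-2}$, this follows from the volume bound $n\log(3/s)$.

Otherwise put $J=\sqrt{L/s}$. Form a set $\mathcal B$ from $\mathcal A$ and a maximal $r/J$-separated subset of each dyadic shell $\{r\le d_x<2r\}$. Then $|\mathcal B|\le CJ^2L$, and every $x$ is within $d_x/J$ of $\mathcal B$.

Use (10) with $\mathcal B$ in place of $\mathcal A$, and project onto the corresponding space. By Lemma 2(b), each $\delta\in T$ is the sum of two vectors:

- one lies in a ball of radius $t$ and dimension $|\mathcal B|$;
- the other lies in the absolutely convex hull of at most $n$ fixed vectors of norm at most $CL^{3/2}t/J$.

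At scale $st/2$, the ball has log covering number at most $CJ^2L^2$. By Maurey's lemma (Vershynin 2018, Corollary 0.0.4), the hull has log covering number at most $CL+CL^4/(Js)^2$. This proves (14).

*Step 3: the error.* Let $t=Kb_nL^6$, and suppose that $\|\delta\|=t$ and $Q_0(\delta)\le0$. Then $\delta\in T$ by (13). Let $v$ be $\delta$ with its entries clipped to $[-b_n,b_n]$.

Clipping is a contraction. Apply (5) and (14), with $u=\sqrt L$, to the clipped vectors of norm at most $r$, for dyadic $r\in[1,2t]$. Whp, uniformly over $T$,
$$|Z(v)|\le CL^{3/2}\sqrt{t(\|v\|+1)}.$$
When $\max|e_x|\le b_n$, we have $\mathcal L(\delta)\ge\mathcal L(v)+c\|\delta-v\|_1$. Also $M(v)\ge c\|v\|^2/b_n$. Taking the largest $r$ in (12) gives
$$\lambda_0\Phi\ge-C\lambda_0\|\delta\|_1/n\ge-CL^2\|v\|-o(1)\|\delta-v\|_1.$$
Finally, $\|\delta-v\|_1\ge t-\|v\|$. Combining these bounds and using the arithmetic–geometric mean inequality twice,
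$$Q_0(\delta)\ge ct+c\|v\|^2/b_n-CL^3(\|v\|+1)\ge ct-Cb_nL^6.$$
This is a contradiction for a large constant $K$.

By convexity, whp $\delta=\tilde q-q^*$ has $\|\delta\|<t$. Then (13) and the bound $\sum_{a\in\mathcal A}|h_a|\le C\|\delta\|$ give $\sum(1+d_x)|h_x|\le Cb_nL^7\le B_n$.

*Step 4: the lower bound.* The entries of $\Delta q^*$ sum to zero, so some source $a$ has $\theta_a^*>0$. By A2, $\Pr(e_a\le-c_1)\ge\tau/2$ for some $c_1>0$. Work on this event.

If $\tilde\theta_a\le0$, then $\|h\|\ge\theta_{\min}$. If $\tilde\theta_a>0$, lowering $\tilde q_a$ slightly does not increase the penalty: $|\tilde\theta_a|$ falls by the same amount, and each of four neighboring terms changes by at most a quarter of it. Optimality then forces $\tilde q_a\le Y_a$, so $\delta_a\le-c_1$.

Apply (6) at $a$ with $r=K'Lt\le D/4$ and $K'$ a large constant. This gives $c_1\le CLr\|h\|+c_1/2$, so $\|h\|\ge c/B_n$. ∎

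### B.5 Proof of Theorem 3

Let $J=\lfloor p/3\rfloor$ and $\mathbf i=(1,0)$. The grid contains $J$ disjoint squares of side $8D+1$. Call their centers $a_1,\dots,a_J$.

Put $s=f_0/\{\tau(1-\tau)\}$, so that $sf_0=1/\sigma^2$. Adding $v$ to the true surface multiplies the likelihood by $\exp\{-s\mathcal L(v)\}$. The Kullback–Leibler divergence is therefore $sM(v)\le\|v\|^2/(2\sigma^2)$. We also use the fact that the two error probabilities of any test sum to at least $e^{-\mathrm{KL}}/2$ (Tsybakov 2009, Chapter 2).

*Construction.* Place sources of sizes $\vartheta$ at $a_j$ and $-\vartheta$ at $a_j'=a_j+2D\mathbf i$. To *flip* pair $j$, move the first source to $a_j+\mathbf i$ and multiply both sizes by $2D/(2D-1)$. A flip adds $\vartheta\nu_j$ to $\theta^*$, where
$$\nu_j=1_{a_j+\mathbf i}-1_{a_j}+(1_{a_j+\mathbf i}-1_{a_j'})/(2D-1).$$
This vector has zero sum and zero first moments.

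Let $w_j=\chi_{a_j,D}(\Gamma_{a_j+\mathbf i}-\Gamma_{a_j})$. These vectors have disjoint supports. By (3),
$$\|w_j\|^2=(4/\pi)\log D+O(1),\qquad\sum_x|w_j(x)|^3\le C,\qquad\|\nu_j-Hw_j\|_1\le C/D.$$
For the last bound, note that on the annulus where the cutoff varies, $\Gamma_{a_j+\mathbf i}-\Gamma_{a_j}$ is $O(D^{-1})$ and its first differences are $O(D^{-2})$.

The vector $Hw_j$ also has zero sum and zero first moments. By Lemma 2(b), the vector
$$v_j=\vartheta\{w_j+4\Delta^+(\nu_j-Hw_j)\}$$
satisfies $Hv_j=\vartheta\nu_j$ and $\|v_j-\vartheta w_j\|\le C\vartheta$. Adding subsets of the $v_j$ to the base surface gives $2^J$ members of $\mathcal Q(p,D,\vartheta)$ with distinct supports.

*Part 2.* Here $\|v_1\|^2=O(1)$. Two surfaces differing by $v_1$ have different supports and bounded divergence, so the testing bound applies.

*Part 1.* Raising $\vartheta$ shrinks the class, so we may assume equality in the hypothesis, with $\varepsilon<1$. Then $\vartheta$ is bounded, and
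$$V:=\vartheta^2\|w_j\|^2=\{1-\varepsilon+o(1)\}8\sigma^2\log p.$$
Put the uniform prior on the $2^J$ surfaces and condition on the true one. Changing the state of pair $j$ adds $\pm v_j$, with a known sign. Let $u_j=\pm\vartheta w_j$ have the same sign.

We have $|M(v)-M(u)|\le C(\|v\|+\|u\|)\|v-u\|$. Together with Hoeffding's inequality, this shows that whp
$$\max_j|\mathcal L(\pm v_j)-\mathcal L(u_j)|\le C\vartheta^2\sqrt{\log D}+C\vartheta\sqrt{\log p}=o(V).\tag{15}$$
The variables $\mathcal L(u_j)$ are independent.

Fix $\alpha>1/2$ with $4\alpha^2(1-\varepsilon)<1$. Let $\Pr'$ be the law under which $e'=e-\alpha u_j$ has the original error distribution, and let $\mathcal L'$ be the loss process of $e'$. Then
$$\mathcal L(u_j)=\mathcal L'\{(1-\alpha)u_j\}-\mathcal L'(-\alpha u_j),\qquad\log\frac{d\Pr'}{d\Pr}=s\mathcal L'(-\alpha u_j).$$
Under $\Pr'$, for each fixed $b$,
$$\mathcal L'(bu_j)=f_0b^2V/2+O(\vartheta^3)+O_p(\sqrt V).$$
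So, with $\Pr'$-probability tending to one, $\mathcal L(u_j)\le-f_0(2\alpha-1)V/4$ and the log-likelihood ratio is at most $\{\alpha^2+o(1)\}V/(2\sigma^2)$. Changing measure gives, uniformly in $j$,
$$\Pr\{\mathcal L(u_j)\le-f_0(2\alpha-1)V/4\}\ge p^{-4\alpha^2(1-\varepsilon)-o(1)}.$$

Multiplied by $J$, this bound diverges. By independence and (15), the number of $j$ with $\mathcal L(\pm v_j)\le0$ tends to infinity in probability, uniformly over the true surface. Each such $j$ gives another surface at least as likely as the truth. The posterior probability $\pi_n$ of the truth therefore tends to zero in probability.

For any $\eta>0$, any estimator is correct with prior-averaged probability at most $\Pr(\pi_n>\eta)+\eta$. This proves part 1.

*Part 3.* For $\xi\in\{0,1\}^J$, give the sites $a_j-2D\mathbf i$, $a_j$, $a_j+2D\mathbf i$ the values $(\vartheta+\xi_j/D)(1,-2,1)$. All these configurations belong to the class. By Lemma 2(b), changing one $\xi_j$ changes the surface by a vector of norm $O(1)$.

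By the testing bound, under the uniform prior any estimator of $\xi$ misclassifies at least $cJ$ coordinates on average. It therefore misclassifies at least $cJ/2$ coordinates with probability at least $c/2$. Estimate $\xi_j$ by rounding $\bar\theta$ at $a_j+2D\mathbf i$ to the nearer of its two possible values. Each misclassified coordinate contributes at least $1/(4D^2)$ to $\|\bar\theta-\theta^*\|^2$, which proves part 3. ∎
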